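# Near-Optimal Global Rates with Relatively Inexact Hessians in General Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

Newton-type methods often use a matrix that approximates the Hessian only up to a factor $\kappa$ in the Loewner order. We determine what this costs for convex functions whose Hessian is $L$-Lipschitz in an arbitrary norm. For a convex feasible set of diameter $D$ and a target accuracy $\varepsilon$, let $\Lambda=\max\{1,LD^3/\varepsilon\}$. We give an affine-invariant method that needs
$$\tilde O\big(\kappa^{1/5}\Lambda^{1/2}+\kappa^{1/2}\Lambda^{1/4}\big)$$
evaluations of the function, its gradient and the approximate Hessian. The rate $1/k^2$ therefore survives any fixed relative error, up to logarithms, and its leading coefficient grows only as $\kappa^{2/5}$. We prove that both terms are optimal up to logarithms for deterministic methods that query feasible points, in the worst case over norms and dimensions. For the Euclidean norm we obtain the better bound $\tilde O((\kappa\Lambda)^{2/7}+\kappa^{1/2}\Lambda^{1/4})$, which is within a factor $\tilde O(\Lambda^{0.04})$ of the deterministic optimum.

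## 1 Introduction

Exact Hessians are expensive, so second-order methods are usually run with a substitute obtained by sketching, subsampling or Quasi-Newton updates. We consider the problem
$$f_*=\min_{x\in Q}f(x), \tag{1}$$
where $f:\mathbb R^d\to\mathbb R$ is convex and $Q$ is a known compact convex set. One *oracle call* at $x$ returns $f(x)$, $\nabla f(x)$ and a symmetric matrix $B_x$ with
$$\kappa^{-1}B_x\preceq\nabla^2f(x)\preceq B_x. \tag{2}$$

Agafonov et al. [1] study this kind of inexactness in the form $(1-\underline\alpha)B_x\preceq\nabla^2f(x)\preceq(1+\overline\alpha)B_x$. For $\underline\alpha<1$ this is (2) after rescaling, with $\kappa=(1+\overline\alpha)/(1-\underline\alpha)$. They derive an affine-invariant stepsize for the direction $-B_x^{-1}\nabla f(x)$. On semi-strongly self-concordant functions, its error bound has a $1/k^2$ term, as for the cubic Newton method [16], and a $1/k$ term caused by inexactness. They recover the rate $1/k^2$ when the inexactness shrinks with the step length.

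This leaves the question of what the best possible method can do when the relative accuracy stays fixed. The obvious approach is to run a method designed for exact Hessians and to solve each subproblem by an accelerated method preconditioned with $B_x$. It multiplies the number of calls by about $\sqrt\kappa$. For Lipschitz Hessians this gives $\sqrt\kappa\,\Lambda^{1/2}$ calls in a general norm, starting from [9], and $\sqrt\kappa\,\Lambda^{2/7}$ calls in the Euclidean norm, starting from [12].

We show that neither product is optimal. In general norms we also show that the costs of curvature and of inexactness do not simply add, and we find the exact exponents.

### 1.1 Contributions

All results concern convex functions with a Lipschitz Hessian and the oracle (2).

- **An affine-invariant method.** In any norm, $\tilde O(\kappa^{1/5}\Lambda^{1/2}+\kappa^{1/2}\Lambda^{1/4})$ calls suffice (Theorem 1). The bound has no dependence on the dimension, and the size of the gradients enters only through logarithms.
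- **A matching lower bound.** On a simplex of large dimension with the $\ell_1$ norm, every deterministic method that queries feasible points needs that many calls, up to logarithms (Theorem 2). This holds for all $\kappa\ge1$.
- **The Euclidean case.** Here $\tilde O((\kappa\Lambda)^{2/7}+\kappa^{1/2}\Lambda^{1/4})$ calls suffice. For $\kappa\ge15$, deterministic methods need $\Omega(\kappa^{1/2}\Lambda^{2/9})$ calls (Theorem 3).
- **Adaptiveness.** The first bound can be attained without knowing $\kappa$, $L$ or the norm (Corollary 2).

### 1.2 Notation

We fix a norm $\|\cdot\|$ in which $Q$ has diameter at most $D$. The Euclidean norm is $|\cdot|$, and $B[v]^2=\langle Bv,v\rangle$. The linearization of $f$ at $x$ is $\ell_x(z)=f(x)+\langle\nabla f(x),z-x\rangle$. For a compact convex set $K$, put
$$f_K=\min_K f,\qquad K_\gamma=\{z\in K:f(z)\le f_K+\gamma\},\qquad G_K=\max_{x,z\in K}\langle\nabla f(x),x-z\rangle.$$
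The symbol $\tilde O$ hides absolute constants and fixed powers of $\log(2+\kappa+\Lambda+G_Q/\varepsilon)$.

## 2 An Averaging Perspective on Inexact Hessians

A relative error is large only in directions in which $f$ is strongly curved. If the linearization at $x$ is nearly exact at a minimizer, then $f$ cannot be strongly curved at $x$ in the direction of that minimizer. We will need this property only on average over the points already queried.

Let $\pi$ be a finitely supported probability distribution on $K$, and let $\xi\sim\pi$. We call $\pi$ **$\gamma$-accurate on $K$** if
$$\mathbb E f(\xi)\le f_K+\gamma\qquad\text{and}\qquad \mathbb E\,\ell_\xi(z)\ge f_K-\gamma\quad\text{for all }z\in K_\gamma. \tag{3}$$
Its center is $c_\pi=\mathbb E\xi$ and its metric is $B_\pi=\mathbb EB_\xi$. By convexity, $c_\pi\in K_\gamma$. A point mass is $\gamma$-accurate for every $\gamma\ge G_K$.

### 2.1 The method

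We freeze $B_\pi$ and run an accelerated gradient method in this metric. The Hessian may outgrow $B_\pi$ as we move away from $c_\pi$. Convexity limits this growth at points that have been pulled slightly toward $c_\pi$, so we apply the method to a weighted sum of contracted copies of $f$. Its query points form the next distribution.

Throughout, $\delta=10^{-4}$. We have not optimized constants.

**Algorithm 1: $\mathrm{Refine}(\pi,K,\theta)$, for $0<\theta\le1/2$.**

1. Set $c=c_\pi$, $B=B_\pi$, $J=\lceil\log_2(1/\theta)\rceil$ and $\sigma=\delta/J$. For $0\le j\le J$, put
$$s_j=(1-\sigma)^j,\qquad p_j=\frac{2^j}{2^{J+1}-1},\qquad z^{(j)}=c+s_j(z-c).$$
Define $F(z)=\sum_{j=0}^Jp_jf(z^{(j)})$.
2. Set $y_0=z_0=c$, $A_0=\delta$ and $\Phi_0(z)=\theta^2\sigma^{-1}B[z-c]^2$.
3. For $k=0,1,\dots$, while $A_k<1$, compute
$$\begin{aligned}
&A_{k+1}=A_k/(1-\theta),\qquad a_k=\theta A_{k+1},\qquad x_k=(1-\theta)y_k+\theta z_k,\\
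&\Phi_{k+1}(z)=\Phi_k(z)+a_k\big(F(x_k)+\langle\nabla F(x_k),z-x_k\rangle\big),\\
&z_{k+1}\in\arg\min_K\Phi_{k+1},\qquad y_{k+1}=(1-\theta)y_k+\theta z_{k+1}.
\end{aligned}$$
4. Return the distribution that gives each queried point $x_k^{(j)}$ a mass proportional to $a_kp_js_j$.

The outer loop applies this procedure to contracted copies of $Q$, as in the contracting-point methods of Doikov and Nesterov [9].

**Algorithm 2: parameters $\tau\in(0,1]$, $\theta$ and $m$; starting point $x\in Q$.** Repeat:

1. Query $x$. Set $K=x+\tau(Q-x)$ and let $\pi$ be the point mass at $x$.
2. Replace $\pi$ by $\mathrm{Refine}(\pi,K,\theta)$, and do so $m$ times.
3. Set $x=c_\pi$.

Neither algorithm refers to a norm, and both are affine-invariant. The only subproblem is the minimization of a known convex quadratic over $K$, which uses no oracle calls.

## 3 Convergence Results

**Assumption 1.** The function $f$ is convex and twice continuously differentiable, and for all $x,y,v$,
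$$\big|(\nabla^2f(x)-\nabla^2f(y))[v]^2\big|\le L\|x-y\|\,\|v\|^2.$$

**Assumption 2.** Every oracle answer satisfies (2).

For the next three statements, let $K$ be compact and convex with diameter at most $r$, let $\gamma>0$, and put
$$\omega=\max\{1,Lr^3/\gamma\}.$$

**Lemma 1.** *Let Assumptions 1 and 2 hold, and let $\pi$ be $\gamma$-accurate on $K$.*

*(a) For all $z\in K_\gamma$, we have $B_\pi[z-c_\pi]^2\le20\kappa\gamma\,\omega^{1/2}$.*

*(b) If $x'\in K$, $\sigma\in(0,1]$, $x=\sigma c_\pi+(1-\sigma)x'$ and $\|v\|\le r$, then*
$$\nabla^2f(x)[v]^2\le\sigma^{-1}B_\pi[v]^2+\sigma^{-2}\omega^{2/3}\big(2(f(x')-f_K)+3\gamma\big).$$

Part (a) bounds the distance to a solution in the frozen metric. Part (b) bounds the curvature that this metric misses. At nearly optimal points it is of order $\gamma\omega^{2/3}$, whereas Assumption 1 applied directly gives $\gamma\omega$.

**Lemma 2.** *Let Assumptions 1 and 2 hold, and let $\pi$ be $\gamma$-accurate on $K$. Suppose that $\theta$ and the corresponding $\sigma$ in Algorithm 1 satisfy*
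$$20\theta^2\kappa\,\omega^{1/2}\le\delta\sigma,\qquad25\theta\,\omega^{2/3}\le\delta\sigma^2. \tag{4}$$
*Then Algorithm 1 returns a $\gamma/2$-accurate distribution after $O(\theta^{-1}\log\theta^{-1})$ calls.*

**Corollary 1.** *Under Assumptions 1 and 2, a point of $K_\gamma$ can be found with $\kappa^{1/2}\omega^{1/4}+\omega^{2/3}$ calls, up to a constant and a fixed power of $\log(2+\kappa+\omega+G_K/\gamma)$. For the Euclidean norm, $\omega^{2/3}$ can be replaced by $\omega^{1/3}$.*

**Theorem 1.** *Let Assumptions 1 and 2 hold. With $\tau=\min\{1,\kappa^{3/5}\Lambda^{-1/2}\}$ and suitable $\theta$ and $m$, Algorithm 2 finds $x\in Q$ with $f(x)-f_*\le\varepsilon$ after*
$$\tilde O\big(\kappa^{1/5}\Lambda^{1/2}+\kappa^{1/2}\Lambda^{1/4}\big) \tag{5}$$
*oracle calls, all at points of $Q$.*

Ignoring logarithms, the error after $k\gtrsim\sqrt\kappa$ calls is
$$LD^3\Big(\frac{\kappa^{2/5}}{k^2}+\frac{\kappa^2}{k^4}\Big).$$
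Preconditioning each Newton subproblem separately gives $\kappa LD^3/k^2$.

The proof uses Assumption 1 only on $Q+(Q-Q)$. It therefore covers the semi-strongly self-concordant functions of [1], with $L=L_{\rm semi}$ and with $\|\cdot\|$ equal to the maximum of the local Hessian norms over that set. The resulting $D$ is a uniform diameter, while the distance in [1] is measured along the trajectory.

The next theorem shows that all four exponents in (5) are sharp. In the lower bounds, the output of a method counts as its last query.

**Theorem 2.** *There are absolute constants $c,\Lambda_0>0$ with the following property. Let $\kappa\ge1$ and $\Lambda=LD^3/\varepsilon\ge\Lambda_0$. Let $Q$ be the standard simplex in a suitable dimension $d=d(\kappa,\Lambda)$, scaled to have $\ell_1$-diameter $D$. For every deterministic method that queries points of $Q$, there are a function and an oracle satisfying Assumptions 1 and 2 in the $\ell_1$ norm such that none of the first*
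$$c\,\frac{\kappa^{1/5}\Lambda^{1/2}+\kappa^{1/2}\Lambda^{1/4}}{\log^2\Lambda}$$
*queries is an $\varepsilon$-solution. For this function, $G_Q/\varepsilon$ is bounded by a polynomial in $\kappa\Lambda$.*

In the Euclidean norm, the outer loop can be accelerated as well.

**Theorem 3.** *Let Assumptions 1 and 2 hold in the Euclidean norm.*

*(a) A deterministic method solves (1) to accuracy $\varepsilon$ with $\tilde O\big((\kappa\Lambda)^{2/7}+\kappa^{1/2}\Lambda^{1/4}\big)$ calls.*

*(b) If $\kappa\ge15$ and $\Lambda\ge\Lambda_0$, every deterministic method needs $\Omega(\kappa^{1/2}\Lambda^{2/9})$ calls in the worst case. This holds on a ball of dimension $O(\kappa^{1/2}\Lambda^{2/9})$, with unrestricted queries.*

Deterministic methods need $\Omega(\Lambda^{2/7})$ calls in large Euclidean dimension even with exact Hessians [4]. Moreover,
$$(\kappa\Lambda)^{2/7}=(\Lambda^{2/7})^{3/7}(\kappa^{1/2}\Lambda^{2/9})^{4/7}\Lambda^{16/441},\qquad \tfrac14-\tfrac29=\tfrac1{36}.$$
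Hence part (a) is within a factor $\tilde O(\Lambda^{0.04})$ of optimal for every $\kappa$.

## 4 Adaptive Scheme

The problem constants enter Algorithm 2 only through $\tau$, $\theta$ and $m$, so a search over a logarithmic grid removes the need to know them.

**Corollary 2.** *Let Assumptions 1 and 2 hold, and fix a budget of $k$ calls. Run Algorithm 2 for all triples in which $1/\tau$, $1/\theta$ and $m$ are powers of two in $[1,k]$ and $\theta\le1/2$. Give each run $\lfloor k/(1+\log_2k)^3\rfloor$ calls, and return the queried point of smallest value. This point is an $\varepsilon$-solution once $k$ exceeds a bound of the form (5).*

The scheme needs only the set $Q$ and an oracle normalized as in (2).

## 5 Limitations

Our bounds count oracle calls and do not include the cost of quadratic minimization over $Q$. We make no claim about practical performance. We assume (2) with a finite $\kappa$ and do not show that any particular secant update satisfies it.

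The lower bounds concern deterministic methods. Theorem 2 uses a dimension that is at least exponential in the number of calls. It leaves room for better bounds for randomized methods, for particular norms, or in moderate dimension. The exact Euclidean exponents remain open.

## References

[1] A. Agafonov, V. Ryspayev, S. Horváth, A. Gasnikov, M. Takáč, S. Hanzely. Simple stepsize for quasi-Newton methods with global convergence guarantees. arXiv:2508.19712, 2025.

[2] A. Agafonov, D. Kamzolov, A. Gasnikov, A. Kavis, K. Antonakopoulos, V. Cevher, M. Takáč. Advancing the lower bounds: an accelerated, stochastic, second-order method with optimal adaptation to inexactness. ICLR, 2024.

[3] N. Agarwal, E. Hazan. Lower bounds for higher-order convex optimization. COLT, 2018.

[4] Y. Arjevani, O. Shamir, R. Shiff. Oracle complexity of second-order methods for smooth convex optimization. Math. Program., 2019.

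[5] Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford, K. Tian. Acceleration with a ball optimization oracle. NeurIPS, 2020.

[6] L. Chen, C. Liu, L. Luo, J. C. S. Lui, J. Zhang. Optimal convex optimization with inexact second-order oracles. arXiv:2607.24520, 2026.

[7] J. P. Contreras, C. Guzmán, D. Martínez-Rubio. Non-Euclidean high-order smooth convex optimization. COLT, 2025.

[8] N. Doikov, E. M. Chayti, M. Jaggi. Second-order optimization with lazy Hessians. ICML, 2023.

[9] N. Doikov, Y. Nesterov. Affine-invariant contracting-point methods for convex optimization. Math. Program., 2023.

[10] S. Ghadimi, H. Liu, T. Zhang. Second-order methods with cubic regularization under inexact information. Preprint, 2017.

[11] C. Guzmán, A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. J. Complexity, 2015.

[12] R. Monteiro, B. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. SIAM J. Optim., 2013.

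[13] A. Nemirovski, S. Onn, U. Rothblum. Accuracy certificates for computational problems with convex structure. Math. Oper. Res., 2010.

[14] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.

[15] Y. Nesterov. *Lectures on Convex Optimization.* Springer, 2018.

[16] Y. Nesterov, B. Polyak. Cubic regularization of Newton method and its global performance. Math. Program., 2006.

[17] M. Pilanci, M. Wainwright. Newton sketch: a near linear-time optimization algorithm with linear-quadratic convergence. SIAM J. Optim., 2017.

[18] X. Zhang, L. Chen, C. Liu, J. Zhang. Near-optimal convex optimization with lazy second-order oracles. arXiv:2610.03222, 2026.

# Appendix

## A Other Related Works

Additive errors, bounded in operator norm, are studied in [10, 2, 6]. Under (2), the additive error can be as large as $(\kappa-1)\|\nabla^2f(x)\|$. Applying those results directly therefore gives a polynomial dependence on the size of the Hessian. Relative approximations also arise in sketched Newton methods [17].

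The reuse of exact Hessians in the Euclidean norm is studied in [8, 18]. The term $\omega^{1/3}$ in Corollary 1 is a cost of reuse, and we claim no novelty for it in that setting. Non-Euclidean complexity with exact derivatives is studied in [9, 7]. Our contribution is the joint dependence on $\kappa$ and $\Lambda$.

Definition (3) is a variant of the accuracy certificates of [13]. Step 3 of Algorithm 1 is the method of similar triangles [15] with constant weights. The outer loop for Theorem 3(a) is a simple form of ball acceleration [5, 12]. The lower bounds use resisting oracles [14], Nesterov's quadratic chain [15] and a smoothed maximum with offsets [11, 3]. To these we add a term that conceals the unexplored part of the chain from a relative Hessian oracle.

## B Convergence Analysis

In B.1 and B.2 we subtract a constant so that $f_K=0$. Thus $f\ge0$ on $K$. We write $c=c_\pi$, $B=B_\pi$ and $V=Lr^3\le\gamma\omega$. For $\|v\|\le r$, the second-order Taylor expansion of $f(x+tv)$ in $t$ has error at most $V|t|^3/6$.

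### B.1 Proof of Lemma 1

**(a)** The function $f-\ell_\xi$ is convex and vanishes at $\xi$. For $z\in K$ and $t\in(0,1]$, it follows that
$$\tfrac{t^2}{2}\nabla^2f(\xi)[z-\xi]^2-\tfrac{Vt^3}{6}\le(f-\ell_\xi)(\xi+t(z-\xi))\le t\,(f(z)-\ell_\xi(z)).$$
If $z\in K_\gamma$, then $f(z)-\mathbb E\ell_\xi(z)\le2\gamma$ by (3). Taking expectations with $t=\omega^{-1/2}$ and using (2), we get
$$\mathbb E\,B_\xi[z-\xi]^2\le\kappa\,(4\gamma/t+Vt/3)\le5\kappa\gamma\,\omega^{1/2}.$$
The same bound holds for $c\in K_\gamma$. Now average the inequality $B_\xi[z-c]^2\le2B_\xi[z-\xi]^2+2B_\xi[c-\xi]^2$.

**(b)** Let $t=\omega^{-1/3}$, so that $Vt^3\le\gamma$. We have $x\pm\sigma tv=(1-\sigma)x'+\sigma\,\mathbb E(\xi\pm tv)$. Convexity, Taylor's formula at $\xi$, (2) and (3) give
$$f(x+\sigma tv)+f(x-\sigma tv)\le2f(x')+2\gamma+\sigma t^2B[v]^2+\gamma/3.$$
By Taylor's formula at $x$ and $f(x)\ge0$, the left side is at least $\sigma^2t^2\nabla^2f(x)[v]^2-\gamma/3$. Rearranging proves the claim. ∎

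### B.2 Proof of Lemma 2

Conditions (4) imply $\theta\le\delta\omega^{-1/3}$. By Lemma 1(a), they also imply
$$\Phi_0(z)\le\delta\gamma\qquad\text{for all }z\in K_\gamma. \tag{6}$$
Let $n$ be the number of iterations. Then $1\le A_n\le2$ and $n\theta\le\ln(1/\delta)+\theta\le10$. Each iteration makes $J+1$ calls, which gives the stated cost. Note that $a_k=A_{k+1}-A_k$.

**Step 1: properties of $F$.** The function $F$ satisfies Assumption 1 and is nonnegative on $K$. Let $z_*$ minimize $f$ on $K$. Since $f(c)\le\gamma$ and $0\le1-s_j\le\delta$,
$$F(c)\le\gamma,\qquad F(z_*)\le\delta\gamma.$$

Let $z\in K$ and $\|v\|\le r$. For $j\ge1$ we have $z^{(j)}=\sigma c+(1-\sigma)z^{(j-1)}$, so Lemma 1(b) bounds the Hessian at $z^{(j)}$ in terms of $f(z^{(j-1)})$. Since $p_j=2p_{j-1}$,
$$\sum_{j\ge1}p_jf(z^{(j-1)})\le2F(z).$$
For $j=0$, Assumptions 1 and 2 give $\nabla^2f(z)[v]^2\le B[v]^2+\gamma\omega$, and $p_0\le\theta\le\omega^{-1/3}$. Summing over $j$, we obtain
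$$\nabla^2F(z)[v]^2\le\sigma^{-1}B[v]^2+4\sigma^{-2}\omega^{2/3}\,(F(z)+\gamma). \tag{7}$$

**Step 2: the estimate sequence.** We prove by induction that, for $0\le k\le n$,
$$A_kF(y_k)\le\min_K\Phi_k+\delta\gamma\,(1+A_k/2). \tag{8}$$
It holds for $k=0$. By convexity and (6), $\Phi_k(z_*)\le\delta\gamma+2F(z_*)\le3\delta\gamma$. Hence (8) implies
$$A_kF(y_k)\le5\delta\gamma,\qquad\text{and in particular}\qquad F(y_k)\le5\gamma. \tag{9}$$

Assume (8) for some $k<n$. Put $v=z_{k+1}-z_k$, so that $y_{k+1}=x_k+\theta v$. The segment $[x_k,y_{k+1}]$ lies within distance $\theta r$ of $y_k$, and $\theta V\le\gamma\omega^{2/3}$. By (7) at $y_k$ and by (9), on this segment we have
$$\nabla^2F(\cdot)[u]^2\le\sigma^{-1}B[u]^2+25\sigma^{-2}\omega^{2/3}\gamma\qquad\text{whenever }\|u\|\le r. \tag{10}$$

Let $l_k$ be the linearization of $F$ at $x_k$. Using (10), (4) and $A_{k+1}\le2$,
$$\begin{aligned}
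A_{k+1}F(y_{k+1})&\le A_{k+1}l_k(y_{k+1})+\theta^2\sigma^{-1}B[v]^2+a_k\delta\gamma/2\\
&\le A_kF(y_k)+a_kl_k(z_{k+1})+\theta^2\sigma^{-1}B[v]^2+a_k\delta\gamma/2.
\end{aligned}$$
Since $z_k$ minimizes the quadratic $\Phi_k$ on $K$,
$$\min_K\Phi_k+\theta^2\sigma^{-1}B[v]^2\le\Phi_k(z_{k+1}).$$
The last two displays and (8) give (8) for $k+1$.

**Step 3: values at the query points.** For $k\ge1$, we have $x_k=y_k+(1-\theta)(y_k-y_{k-1})$. Define $\varphi(t)=F(y_k+t(x_k-y_k))$ for $t\in[-1,1]$. The points with $t\le0$ lie on $[y_{k-1},y_k]$, so
$$\varphi(-\tfrac12)\ge0,\qquad\varphi(-1)\le F(y_{k-1})+F(y_k).$$
Every quadratic polynomial satisfies $P(1)=3P(-1)-8P(-\frac12)+6P(0)$. Apply this to the Taylor polynomial of $\varphi$ at $0$, whose error is at most $\theta^3V|t|^3/6$. As $\theta^3V\le\delta\gamma$, we get
$$F(x_k)\le3F(y_{k-1})+9F(y_k)+\delta\gamma.$$
Since $a_k\le2\theta A_k\le4\theta A_{k-1}$, (9) yields
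$$a_kF(x_k)\le150\theta\delta\gamma+a_k\delta\gamma.$$
This also holds for $k=0$, because $x_0=y_0$.

Let $\xi'$ have the returned distribution. Its normalizing constant is $W=\sum_{k,j}a_kp_js_j\ge(1-\delta)^2\ge1/2$. Therefore
$$\mathbb Ef(\xi')\le W^{-1}\sum_ka_kF(x_k)\le2\,(1500+2)\,\delta\gamma\le\gamma/2.$$

**Step 4: the new lower model.** By the definition of $F$,
$$l_k(z)=\sum_jp_j\Big(s_j\,\ell_{x_k^{(j)}}(z)+(1-s_j)\,\ell_{x_k^{(j)}}(c)\Big).$$
Every linearization of $f$ is at most $f(c)\le\gamma$ at $c$. Thus $\sum_ka_kl_k(z)\le W\,\mathbb E\ell_{\xi'}(z)+2\delta\gamma$. For $z\in K_\gamma$, (8) and (6) now give
$$-2\delta\gamma\le\Phi_n(z)\le W\,\mathbb E\ell_{\xi'}(z)+3\delta\gamma.$$
Hence $\mathbb E\ell_{\xi'}(z)\ge-10\delta\gamma\ge-\gamma/2$ on $K_\gamma\supseteq K_{\gamma/2}$. Together with Step 3, this proves (3) for $\gamma/2$. ∎

### B.3 Proof of Corollary 1

Choose $m$ with $2^m\gamma\ge G_K$. A point mass is $2^m\gamma$-accurate. Conditions (4) can be met with $1/\theta$ equal to $\kappa^{1/2}\omega^{1/4}+\omega^{2/3}$ up to constants and logarithms. They remain valid when $\gamma$ is increased, since $\omega$ then does not increase. Apply Lemma 2 $m$ times and return the center.

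For the Euclidean norm, replace $B$ in the definition of $\Phi_0$ by
$$M=B+25\sigma^{-1}\omega^{2/3}\gamma r^{-2}I,$$
where $\gamma$ and $\omega$ refer to the current call of Algorithm 1. Replace (4) by
$$\theta^2\big(20\kappa\omega^{1/2}+25\sigma^{-1}\omega^{2/3}\big)\le\delta\sigma.$$
This again implies $\theta\le\delta\omega^{-1/3}$ and (6). By homogeneity, (10) says that $\nabla^2F\preceq\sigma^{-1}M$ on the segment. Step 2 therefore holds with $M$ in place of $B$, and the error term $a_k\delta\gamma/2$ is no longer needed. The other steps are unchanged. Now $1/\theta$ can be taken to be $\kappa^{1/2}\omega^{1/4}+\omega^{1/3}$ up to constants and logarithms. ∎

### B.4 Proofs of Theorem 1 and Corollary 2

Choose $\theta$ and $m$ as in B.3 for $r=\tau D$ and $\gamma=\tau\varepsilon/2$, using $G_K\le G_Q$. By convexity, $f_K\le(1-\tau)f(x)+\tau f_*$. One outer step $x\mapsto x^+$ thus satisfies
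$$f(x^+)-f_*\le(1-\tau)(f(x)-f_*)+\tau\varepsilon/2.$$
The initial gap is at most $G_Q$, so $\tilde O(1/\tau)$ outer steps suffice. In each of them,
$$\omega\le2\tau^2\Lambda=2\min\{\Lambda,\kappa^{6/5}\}.$$
Consequently $\omega^{2/3}=O(\kappa^{1/2}\omega^{1/4})$, and the total number of calls is
$$\tilde O\big(\tau^{-1}\kappa^{1/2}(\tau^2\Lambda)^{1/4}\big)=\tilde O\big(\max\{\kappa^{1/2}\Lambda^{1/4},\ \kappa^{1/5}\Lambda^{1/2}\}\big).$$
This proves Theorem 1.

For Corollary 2, round $\tau$ down to a power of two, choose a power of two $\theta$ that satisfies (4), and round $m$ up to a power of two. The same bound holds for this triple. Once $k$ exceeds that bound by a suitable logarithmic factor, the triple belongs to the grid and its run receives enough calls. ∎

### B.5 Proof of Theorem 3(a)

It suffices to reduce the gap from $2\varepsilon$ to $\varepsilon$ within the stated cost. We then apply this reduction to the targets $2^j\varepsilon$ in decreasing order. Put
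$$\eta=\min\{1,(\kappa^6/\Lambda)^{2/7}\},\qquad r=\eta^{3/2}D,\qquad\lambda=\frac{\eta\varepsilon}{8r^2}.$$

**The subproblem.** For $y\in Q$, let $u$ minimize $f+\frac\lambda2|\cdot-y|^2$ on $K^0=\{x\in Q:|x-y|\le r\}$. This function satisfies Assumptions 1 and 2 with the matrices $B_x+\lambda I$.

Suppose that $K^i\subseteq K^0$ contains $u$ and has diameter at most $r_i=2^{1-i}r$. Apply Corollary 1 on $K^i$ with $\gamma=\lambda r_i^2/32$. By strong convexity, its output $u_i$ satisfies $|u_i-u|\le r_i/4$. Let $K^{i+1}$ be the intersection of $K^0$ with the ball of radius $r_i/4$ around $u_i$. After $O(\log(2/\eta))$ rounds we obtain $\tilde u\in Q$ with
$$|\tilde u-u|\le\eta r/4,\qquad f(\tilde u)\le f(u)+\lambda r^2. \tag{11}$$
In every round, $\omega=O(\eta^{7/2}\Lambda)=O(\kappa^6)$. The cost of finding $\tilde u$ is therefore $\tilde O(\kappa^{1/2}(\eta^{7/2}\Lambda)^{1/4})$.

**The outer loop.** Start with $z=x$. In each step, set $y=(1-\eta)x+\eta z$ and compute $\tilde u$.

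- If $f(\tilde u)\le f(x)-\eta\varepsilon/2$, accept the step and set $x=\tilde u$.
- Otherwise reject it, and replace $z$ by the projection of $z-\frac12\sqrt\eta\,D\,e$ onto $Q$. Here $e=(y-\tilde u)/|y-\tilde u|$, with $e=0$ if $y=\tilde u$.

Consider a rejection that occurs while $f(x)-f_*>\varepsilon$, and let $x_*$ solve (1). The optimality conditions for $u$ give $g=\lambda'(y-u)$ such that $l=f(u)+\langle g,\cdot-u\rangle$ satisfies $l\le f$ on $Q$. Here $\lambda'\ge\lambda$, with equality if $|y-u|<r$. In either case, $\langle g,y-u\rangle\ge r|g|-\lambda r^2$. By (11) and the rejection,
$$l(y)\ge f(x)-\tfrac34\eta\varepsilon+r|g|.$$
On the other hand,
$$l(y)=(1-\eta)l(x)+\eta\, l(x_*)+\eta\langle g,z-x_*\rangle\le f(x)-\eta\varepsilon+\eta\langle g,z-x_*\rangle.$$
Combining the two bounds gives
$$\langle g,z-x_*\rangle\ge\sqrt\eta\,D\,|g|+\varepsilon/4.$$
In particular, $|g|\ge\varepsilon/(4D)$, and so $|y-u|\ge\min\{r,\varepsilon/(4D\lambda)\}\ge\sqrt\eta\,r$. By (11), $\big|e-g/|g|\big|\le\sqrt\eta/2$. Hence $\langle e,z-x_*\rangle\ge\sqrt\eta\,D/2$, and the rejection decreases $|z-x_*|^2$ by at least $\eta D^2/4$.

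While the gap exceeds $\varepsilon$, there are thus at most $4/\eta$ rejections and at most $2/\eta+1$ acceptances. Since $f(x)$ never increases, $\lceil8/\eta\rceil$ steps suffice. The total cost is $\tilde O(\eta^{-1/8}\kappa^{1/2}\Lambda^{1/4})$, which is the claimed bound. ∎

## C Lower Bounds

For $\rho>0$, let $\chi_\rho(t)=\rho\sqrt{\rho^2+t^2}-\rho^2$, and let $\chi_\infty(t)=t^2/2$. These functions are even and convex, and
$$0\le\chi_\rho(t)\le\min\{\rho|t|,t^2/2\},\qquad|\chi_\rho'|\le\rho,\qquad0\le\chi_\rho''\le1,\qquad|\chi_\rho'''|\le1/\rho.$$
Also $\chi_\rho''(0)=1$, and $\chi_\rho''(t)\ge1/2$ for $|t|\le\rho/2$. The conjugate of $\chi_1$ is $1-\sqrt{1-s^2}\le s^2$ on $[-1,1]$, which gives
$$\Gamma\chi_R(t)\ge t-1/\Gamma\qquad\text{whenever }\Gamma R\ge1. \tag{12}$$

We may assume that a method never calls the oracle twice at the same point. At points that it does not query, we let $B_x=\nabla^2f(x)$.

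### C.1 Proof of Theorem 2

The hard function has $N$ stages, each containing a chain of length $n$. A smoothed maximum hides the later stages. Within the current stage, a weak curvature term on all coordinates hides the unexplored links of the chain.

Fix integers $1\le n\le\kappa^{4/5}$ and $N=2^J$ with $J\ge0$. Put
$$T=nN,\quad\Delta=\frac1{8N},\quad\Gamma=16T,\quad\lambda=\frac{32\Gamma}{\kappa},\quad\rho=\frac1{4n\lambda},\quad\mu=\frac1{8T}.$$
Let $R=(N\Gamma)^{-1/2}$ if $N\ge2$, and $R=\infty$ if $N=1$. In both cases $\Gamma R\ge1$. Choose an integer $b$ so large that $\zeta=\sqrt{T/b}$ satisfies
$$2\zeta T^{3/2}\le1,\qquad\zeta\sqrt T\le\rho/2,\qquad16\Gamma T\zeta^2\le\mu,\qquad\zeta\sqrt T+2\Gamma T^2\zeta^2\le1/8. \tag{13}$$

**Step 1: coordinates.** Index the coordinates of $p\in\mathbb R^d$ by the non-root nodes of the complete $b$-ary tree of depth $T$. Let $Q$ be the standard simplex. Define $X_v(p)$ as the sum of $p$ over the subtree rooted at $v$. On each level of the tree, $\sum_v|X_v(p)|\le\|p\|_1$. Hence $|X(p)|\le\sqrt T\|p\|_1$.

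The oracle will choose a descending path $v_1,\dots,v_T$ and vectors $u_i$ with $|u_i-e_{v_i}|\le\zeta$, where $e_v$ denotes a coordinate vector. Write $x_i(p)=\langle u_i,X(p)\rangle$. The differences $X_{v_i}-X_{v_{i+1}}$ are sums of $p$ over disjoint sets. By (13), therefore,
$$|x_i(p)|\le2\|p\|_1,\qquad\sum_{i<T}|x_i(p)-x_{i+1}(p)|\le2\|p\|_1. \tag{14}$$

**Step 2: the stages.** For $1\le s\le N$, let $I_s=\{(s-1)n+1,\dots,sn\}$ and define
$$h_s=\lambda\sum_{v:\ \mathrm{level}(v)\in I_s}\chi_\rho(X_v),\qquad q_s=-x_{(s-1)n+1}+\Gamma\sum_{i,\,i+1\in I_s}\chi_R(x_i-x_{i+1})+h_s-s\Delta.$$
By (12) and $n/\Gamma=\Delta/2$,
$$x_{sn}=0\quad\Longrightarrow\quad q_s\ge h_s-s\Delta-\Delta/2. \tag{15}$$
On $Q$, each $X_v$ is nonnegative and at least the sum of the values at its children. The function $\chi_\rho$ is increasing and superadditive on $[0,\infty)$. Hence
$$h_1\ge h_2\ge\dots\ge h_N\ge0\qquad\text{on }Q. \tag{16}$$

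**Step 3: the smoothed maximum.** Fix an even convex $C^3$ function $\psi$ with $\psi(t)=|t|/2$ for $|t|\ge1$. With $\beta=\Delta/(4J+4)$, put
$$S_2(a,a')=\frac{a+a'}2+\beta\,\psi\Big(\frac{a-a'}\beta\Big).$$
This function is convex and lies between $\max\{a,a'\}$ and $\max\{a,a'\}+\beta/2$. Its partial derivatives are nonnegative and sum to one. The first of them vanishes when $a\le a'-\beta$.

Let $S:\mathbb R^N\to\mathbb R$ be the composition of copies of $S_2$ along a balanced binary tree of depth $J$. It is convex and nondecreasing in each argument, and $\max_sq_s\le S(q)\le\max_sq_s+\Delta/8$.

If $\partial_sS(q)>0$, the value rises by at most $3\beta/2$ at each node on the way from leaf $s$ to the root. Then $S(q)<q_s+\Delta/2$. Consequently,
$$q_s\le\max_{s'}q_{s'}-\Delta/2\quad\Longrightarrow\quad\partial_sS(q)=0\ \text{ and }\ \nabla\partial_sS(q)=0. \tag{17}$$
The second conclusion holds because the nonnegative function $\partial_sS$ attains its minimum at $q$.

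The objective is the convex $C^3$ function
$$f(p)=S(q_1(p),\dots,q_N(p))+\tfrac\mu2|X(p)|^2.$$

**Step 4: smoothness.** Restrict the $q_s$ to a line with a direction of unit $\ell_1$ norm. If $N\ge2$, then (14) and $n\le\kappa^{4/5}$ bound their first three derivatives by
$$M_1=O(\Gamma R)=O(\sqrt n),\qquad M_2=O(\Gamma+n\lambda)=O(nN),$$
$$M_3=O(\Gamma/R+n\lambda/\rho)=O(n^{3/2}N^2+n^4N^2/\kappa^2)=O(n^{3/2}N^2).$$
By the chain rule, one application of $S_2$ preserves the first bound. It adds $O(M_1^2/\beta)$ to the second bound and $O(M_1M_2/\beta+M_1^3/\beta^2)$ to the third. After $J$ levels, the third derivative is
$$O(M_3+JM_1M_2/\beta+J^2M_1^3/\beta^2).$$
If $N=1$, only $h_1$ contributes to the third derivative. By polarization, $f$ satisfies Assumption 1 with a constant
$$L_0=\begin{cases}O\big(n^{3/2}N^2\log^4(2N)\big),&N\ge2,\\ O(n^4/\kappa^2),&N=1.\end{cases} \tag{18}$$
In both cases, (14) also gives $G_Q=O(T)$.

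**Step 5: the resisting oracle.** Let $p^k\in Q$ be the $k$-th query, $k\le T$. Let $\Pi_k$ be the orthogonal projector onto the span of $X(p^1),\dots,X(p^k)$. Its trace is at most $T$. So among the $b$ children of $v_{k-1}$, where $v_0$ is the root, there is a node $v_k$ with $|\Pi_ke_{v_k}|\le\zeta$. Set $u_k=e_{v_k}-\Pi_ke_{v_k}$. This rule guarantees
$$x_i(p^k)=0\quad\text{and}\quad|X_{v_i}(p^k)|\le\zeta\sqrt T\le\rho/2\qquad\text{for all }i\ge k. \tag{19}$$
We must show that a valid answer at $p^k$ can be computed from $u_1,\dots,u_k$ alone.

By (19), all the values $q_{s'}(p^k)$ are known, and so is $f(p^k)$. Let $s$ be the stage with $k\in I_s$. For $s'>s$, (15) and (16) give
$$q_{s'}=h_{s'}-s'\Delta\le q_s-\Delta/2.$$
By (17), these later stages contribute neither to the gradient nor to the Hessian. In stage $s$, the links $(i,i+1)$ with $i\ge k$ have zero gradient. Thus $\nabla f(p^k)$ is known.

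In the variables $X$, the Hessian is $H+E$. The matrix $H$ is known, and $E$ collects the unexplored links:
$$E[Y]^2=w\Gamma\sum_{i\ge k;\ i,\,i+1\in I_s}\langle u_i-u_{i+1},Y\rangle^2,\qquad w=\partial_sS\in[0,1].$$
The matrix $H$ is a sum of positive semidefinite terms, which include $\mu I$ and $w\nabla^2h_s$. By (19),
$$H[Y]^2\ge\mu|Y|^2+\frac{w\lambda}2\sum_{i\ge k,\ i\in I_s}Y_{v_i}^2.$$
By $|u_i-e_{v_i}|\le\zeta$, (13) and the choice of $\lambda$,
$$E[Y]^2\le8w\Gamma\sum_{i\ge k,\ i\in I_s}Y_{v_i}^2+8\Gamma T\zeta^2|Y|^2\le\frac\kappa2H[Y]^2.$$
If $n=1$, then $E=0$. If $n\ge2$, then $\kappa\ge2$. In both cases,
$$H\preceq H+E\preceq\kappa H.$$
The oracle returns $\kappa H$, expressed in the variables $p$. This answer satisfies (2) whatever the later choices turn out to be.

**Step 6: the gap.** Each of the first $T$ queries has $x_T=0$. By (15), its value is at least $-N\Delta-\Delta/2\ge-3/16$.

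At the vertex $p_*=e_{v_T}$, the vector $X$ is the indicator of the path. There $|x_i-1|\le\zeta\sqrt T$ and $h_s\le n\lambda\rho=1/4$. By (13), $q_s(p_*)\le-5/8-\Delta$ for all $s$, and so
$$f(p_*)\le-5/8+\mu T/2=-9/16.$$
All of the first $T$ queries therefore have error greater than $1/4$.

**Step 7: parameters.** Replace $f$ by $4\varepsilon f(2\,\cdot/D)$ and $Q$ by $(D/2)Q$. The errors now exceed $\varepsilon$, and Assumption 1 holds with constant $L$ provided that $32L_0\le\Lambda$. Put $\Lambda'=c_0\Lambda/\log^4(2\Lambda)$ with a small absolute constant $c_0$. Take $\Lambda_0$ large enough that $\Lambda'\ge1$.

- If $\Lambda'\ge\kappa^{6/5}$, let $n=\lfloor\kappa^{4/5}\rfloor$ and let $N$ be the largest power of two not exceeding $(\Lambda')^{1/2}\kappa^{-3/5}$.
- Otherwise, let $N=1$ and $n=\lfloor\kappa^{1/2}(\Lambda')^{1/4}\rfloor$, which is at most $\kappa^{4/5}$.

In both cases (18) gives $32L_0\le\Lambda$ when $c_0$ is small enough, and
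$$T=nN\ge\tfrac14\max\big\{\kappa^{1/5}(\Lambda')^{1/2},\ \kappa^{1/2}(\Lambda')^{1/4}\big\}.$$
This proves the theorem. ∎

### C.2 Proof of Theorem 3(b)

Let $n=\lfloor\sqrt{\kappa/15}\rfloor$, $N\ge2$ and $T=nN$, with the blocks $I_s$ as above. Put
$$\Gamma=4T,\qquad\lambda=\Gamma/n^2,\qquad\rho=\frac1{4N\lambda\sqrt n}.$$
For orthonormal $u_1,\dots,u_T\in\mathbb R^{2T}$, write $x_i=\langle u_i,X\rangle$ and $X_\perp=X-\sum_ix_iu_i$. Define
$$f(X)=-x_1+\frac\Gamma2\sum_{i<T}(x_i-x_{i+1})^2+\lambda\sum_{s=1}^N\chi_\rho(|x_{I_s}|)+\frac\Gamma2|X_\perp|^2.$$
Let $Q$ be the ball of radius $\sqrt T$ around the origin. We have $f(\sum_iu_i)\le-3/4$, whereas $f(X)\ge-1/8$ whenever $x_T=0$. The Hessian has Lipschitz constant $L_0=O(\lambda/\rho)=O(N^3n^{-3/2})$. Hence $L_0(\operatorname{diam}Q)^3=O(N^{9/2})$.

After the $k$-th query, $k\le T-n$, choose $u_k$ orthogonal to all queries so far and to $u_1,\dots,u_{k-1}$. Choose the last $n$ vectors in the same way at the end. At the $k$-th query we then have $x_i=0$ for all $i\ge k$. The value and the gradient there depend only on $u_1,\dots,u_k$.

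For a direction $Y$, let $y_i=\langle u_i,Y\rangle$, and let $Y'$ be the projection of $Y$ onto $\{u_1,\dots,u_{k-1}\}^\perp$. The Hessian of a radial function is a multiple of the identity plus a rank-one term along its argument. The Hessian at the query therefore splits as $H+E$, where $H\succeq0$ is known and
$$E[Y]^2=\Gamma\sum_{k\le i<T}(y_i-y_{i+1})^2+\sum_{i\ge k}\nu_iy_i^2+\Gamma|Y_\perp|^2.$$
Here $0\le\nu_i\le\lambda$, and $\nu_i=\lambda$ in every block after the one containing $k$. At least one such block exists.

For $i\ge k$ in the block containing $k$, the Cauchy–Schwarz inequality gives
$$y_i^2\le2y_{i+n}^2+2n\sum_{k\le j<T}(y_j-y_{j+1})^2.$$
Summing over these at most $n$ indices and using $\lambda n^2=\Gamma$ proves the first inequality in
$$\tfrac\lambda3|Y'|^2\le E[Y]^2\le5\Gamma|Y'|^2.$$
The second follows from $\lambda\le\Gamma$. Thus the known quadratic form $B[Y]^2=H[Y]^2+5\Gamma|Y'|^2$ satisfies (2), because $15\Gamma/\lambda=15n^2\le\kappa$.

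The first $T-n\ge nN/2$ queries have error at least $5/8$. Taking $N=\lfloor c_0\Lambda^{2/9}\rfloor$ with a small absolute constant $c_0$, and rescaling as in Step 7, completes the proof. ∎
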